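# Nearly Instance-Optimal Sketches for Key Joins and Star Joins over Update Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Skimmed sketches estimate the join size of two streams in essentially the least space possible in the worst case. We ask for a synopsis that knows nothing about the data and yet competes, on every input, with an algorithm designed for that input.

For every fixed tree-shaped join, we give a linear sketch of $s\cdot\mathrm{polylog}\,n$ bits with polylogarithmic update time. Its additive error on a database $D$ of size $n$ is at most an explicit quantity $\mathcal E_s(D)$ times $\mathrm{polylog}\,n$. For *hub joins*, which include all joins on a common key and all star joins, we prove a lower bound that matches up to polylogarithmic factors in space and error. It holds for every $D$ and every one-pass algorithm that supports deletions, even one that is promised bounds on the frequency histograms and on all tree-shaped join sizes, within a constant factor of those of $D$. For joins on a common key, it holds even if the algorithm need only handle renamed sub-databases of $D$. For every other tree-shaped join, we show that this lower bound is false. Throughout, random hash functions are not charged to the space, and values come from a domain of size $n^3$.

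## 1 Introduction

A system that monitors several update streams often needs the size of their join, and can keep only a small synopsis of each stream. How small the synopsis can be depends on the data. Some joins are dominated by a few frequent values, some by many rare ones, and some by values that are frequent in one stream and rare in another. A worst-case bound does not distinguish these situations. It also does not say how much could be gained by tuning the synopsis to the data.

**Previous Work.** Alon et al. [2] estimated the join of frequency vectors $f,g$ with error $O(\|f\|_2\|g\|_2/\sqrt s)$ from $s$ counters. Dobra et al. [3] extended this to multi-way joins, and reduced the error further using histograms known in advance. Ganguly, Garofalakis and Rastogi [1] sought accuracy without such knowledge. They skimmed the dense frequencies from hash sketches [4] and obtained error about $n^2/s$ for two streams, which is optimal in the worst case. Heddes et al. [5] give faster and more general multi-way sketches, with error again measured by a product of norms.

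Coordinated sampling [6, 7] is the main alternative. For two streams, Bessa et al. [8] and Daliri et al. [9] obtain error $O(\max\{\|f_I\|_2\|g\|_2,\|f\|_2\|g_I\|_2\}/\sqrt s)$, where $I$ is the common support. Their sketches need the final frequencies before sampling. Tight lower bounds are known for particular families of inputs, such as sets [10] and bounded-degree graphs [11].

Kallaugher and Price [12] proposed measuring the difficulty of an instance by the cost of solving all its relabelled sub-instances. They proved a triangle-counting algorithm nearly optimal in this sense, among a restricted class of sampling algorithms. We know of no such result for join sizes.

**Our Contributions.** We determine the best achievable error, instance by instance and up to polylogarithmic factors in space and error, for a class of joins that includes the problem of [1]. The query is fixed, hash functions are fully random, and the domain has size $n^3$.

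• A SKETCH FOR EVERY TREE JOIN. We define a quantity $\mathcal E_s(D)$ and give a linear sketch of size $s\cdot\mathrm{polylog}\,n$ with error $\mathcal E_s(D)\cdot\mathrm{polylog}\,n$ (Theorem 1). It handles deletions, has polylogarithmic update time, and needs no statistics. Up to constants, $\mathcal E_s(D)$ is at most each error bound displayed above, and it can be polynomially smaller.

• A MATCHING LOWER BOUND FOR EVERY INSTANCE OF A HUB JOIN. Suppose that all relations with more than one join attribute share an attribute. Then an $s$-bit algorithm has error $\Omega(\mathcal E_{O(s\log n)}(D))$ on inputs whose statistics are bounded by a constant times those of $D$ (Theorem 2). For joins on one key, renamed sub-databases of $D$ suffice, as in [12]. The algorithm need not be linear or based on sampling. The hard streams have polynomial length and contain many deletions. Thus, for these joins and streams, knowing the statistics in advance is worth only polylogarithmic factors.

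• THE EXACT RANGE OF THE LOWER BOUND. For every other tree join, there are databases on which a tailored algorithm beats $\mathcal E_s$ polynomially in both space and error (Theorem 3).

Our sketch combines skimming [1], hash sketches of subsampled streams [13], and Wegman's adaptive sampling [14]. Its analysis separates terms bounded in expectation from terms bounded in variance, as in [12]. The lower bound uses parity constructions in the style of [11, 15], random masking and Fourier analysis in the spirit of [16], and an entropy argument for counting trees [17]. The databases of Section 5.1 are related to the normal relations of [18].

## 2 Streams, Joins and Hash Sketches

### 2.1 The Stream Model

A query $Q$ joins $k\ge2$ relations. We write $v\in e$ if relation $e$ has the join attribute $v$. Every attribute belongs to at least two relations. Other columns are projected away, so tuples have multiplicities. A relation with one attribute is *unary*.

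We call $Q$ a *tree join* if the bipartite graph of relations and attributes is a tree. It is a *hub join* if, in addition, some attribute $h$ belongs to every non-unary relation. Hub joins include:

- *key joins*, in which all relations are unary;
- *star joins*, with one fact table and any number of dimension tables;
- several stars that share one dimension;
- chains of at most four relations.

A database $D$ consists of nonnegative integer frequency vectors $f_e$, each of sum at most $n$. Values lie in $\{1,\dots,n^3\}$; larger domains are handled by increasing $n$. The join size is
$$J(D)=\sum_t\prod_e f_e(t_e),$$
where $t$ assigns a value to every attribute and $t_e$ is its projection on $e$. A `SUM` of a nonnegative integer column reduces to this problem [1].

A stream is a sequence of insertions and deletions that keeps all frequencies nonnegative. The bound $n$, and every promise about the input, refers to the *final* database. An $s$-bit algorithm has an $s$-bit state and arbitrary transitions. Its random bits, including fully random hash functions, are free.

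Constants and exponents of logarithms may depend on $Q$, and $n$ exceeds a suitable constant. "With high probability" means $1-n^{-c}$ for any desired constant $c$. Logarithms and entropies are binary.

**Definition 1.** $D'$ is a *renamed sub-database* of $D$ if it arises by lowering frequencies and permuting the domain of each attribute. $D'$ is *dominated* by $D$ if:

1. for every $e$ and $x\ge1$, the number of tuples of $e$ with frequency at least $x$ in $D'$ is at most $2^k$ times that in $D$; and
2. every *tree query* has size on $D'$ at most $2^k$ times its size on $D$.

A tree query is any tree-shaped join of copies of the relations of $Q$ that equates only copies of the same attribute. Relations may be repeated, and attributes may be left unjoined.

Condition 2 covers cardinalities, self-join sizes, all positive integer moments of all degree sequences, and the sizes of $Q$ and its connected subjoins. Every renamed sub-database is dominated.

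### 2.2 Hash Sketch Summaries

A hash sketch [4] of a vector $g$ has $O(\log n)$ independent tables. Each table gives every tuple a random bucket and a random sign, and stores the signed sum of each bucket. The table's estimate of $g(t)$ is the sign of $t$ times the sum in its bucket. Part (a) below is the standard guarantee. Part (b) will let us avoid bias.

**Lemma 1.** *Let $g\ge0$ satisfy $\sum_t\min\{1,g(t)^2/\mu^2\}\le S$, and use $100S$ buckets per table. The following hold with high probability.*

*(a) One hash sketch estimates every $g(t)$ to within $\mu/4$.*

*(b) From $O(\log n)$ independent sketches we obtain a set $H\supseteq\{t:g(t)\ge\mu\}$ and $O(\log n)$ readings of each $t\in H$. After part of the randomness is fixed, all readings are independent, and those of $t$ have mean $g(t)$ and error at most $\mu/4$.*

*Proof.* Call a table *good* for $t$ if no other tuple with $g\ge\mu/2$ shares its bucket, and the signed sum of the other tuples in the bucket has magnitude at most $\mu/4$. At most $4S$ tuples have $g\ge\mu/2$, and the rest have squared mass at most $S\mu^2$. By Chebyshev's inequality, a table fails to be good with probability at most $0.04+0.16$. So with high probability most tables are good for every $t$. Taking medians proves (a).

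For (b), let $H$ contain the tuples whose estimate in the first sketch is at least $3\mu/4$. All of them have $g\ge\mu/2$. Each further sketch gives one reading of $t\in H$: the median over the tables in which $t$ shares its bucket with no other member of $H$. These include all good tables.

Fix everything except the signs of the members of $H$ in the further sketches. This determines which tables are good. The error of a reading of $t$ now depends only on the signs of $t$ in that sketch, and it is an odd function of them. Independence and unbiasedness follow. □

## 3 Intuition Underlying the Error Bound

For $\mu\in\{1,2,4,\dots\}$, define
$$N_e(\mu)=\sum_t\min\{1,f_e(t)^2/\mu^2\}.$$
By Lemma 1, about $N_e(\mu)$ counters reveal all frequencies of size at least $\mu$. With only $s$ counters, we can see these frequencies within a sample of rate about $s/N_e(\mu)$.

Choose a threshold $\mu_e$ for each relation, and put
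$$q_e=\frac{s}{N_e(\mu_e)},\qquad W=\prod_e\mu_e,\qquad \mathcal O(\boldsymbol\mu)=\{t: f_e(t_e)\ge\mu_e\text{ for all }e\}.$$

Relations that share an attribute can coordinate their samples, but disjoint relations cannot. Call a nonempty set $M$ of relations a *matching* if no two of them share an attribute, and call it *sparse* if $q_e<1$ for all $e\in M$. The relations of $M$ all see their parts of a result tuple with probability $q_M=\prod_{e\in M}q_e$.

For $\mathcal O\subseteq\mathcal O(\boldsymbol\mu)$, let $\mathcal O_M$ be its projection on the attributes of $M$. We expect to see $q_M|\mathcal O_M|$ of these projections. If this number is below one, we may miss $\mathcal O$ altogether. Otherwise we expect the usual sampling error. This suggests the following definition.

**Definition 2.** Let
$$\mathcal E_s(D)=\max\ W\,|\mathcal O|\cdot\min\Big\{1,\frac1{\sqrt{q_M|\mathcal O_M|}}\Big\}.$$
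The maximum is over all vectors $\boldsymbol\mu$ of powers of two, all sparse matchings $M$, and all nonempty $\mathcal O\subseteq\mathcal O(\boldsymbol\mu)$. It is zero if there is no such choice.

**Comparison with Earlier Bounds.** Consider two streams $f,g$ with thresholds $\mu,\nu$. Let $f^{\rm tail}$ omit the $\lfloor s/2\rfloor$ largest entries of $f$. We have $\mu^2N_f(\mu)\le s\mu^2/2+\|f^{\rm tail}\|_2^2$, so $N_f(\mu)>s$ implies $\mu^2N_f(\mu)\le2\|f^{\rm tail}\|_2^2$. Also $\nu^2|\mathcal O|\le\|g_I\|_2^2$. Hence
$$\mathcal E_s\le\sqrt{2/s}\,\max\{\|f^{\rm tail}\|_2\|g_I\|_2,\ \|f_I\|_2\|g^{\rm tail}\|_2\}\le 2n^2/s. \tag{1}$$

For a general tree join, $|\mathcal O|^2/|\mathcal O_M|$ is at most the number of pairs in $\mathcal O$ that agree on $M$. The projections of the two members of a pair on the relations outside $M$ cover each coordinate of the pair at least twice. By Shearer's inequality, there are at most $\prod_{e\notin M}|\{f_e\ge\mu_e\}|$ pairs. Therefore $\mathcal E_s\le\prod_e\|f_e\|_2/\sqrt s$.

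*Example 1.* Let $f$ have one value of frequency $n^{3/4}$ and $n/2$ values of frequency one. Let $g$ have $n$ values of frequency one, including all of these. Then $J=\Theta(n)$. The bounds of [1, 2, 8, 9] need $s=\Omega(\sqrt n)$ to guarantee constant relative error. However, $\mathcal E_s=O(n^{3/4}+n/\sqrt s)$, so polylogarithmic space suffices. □

*Example 2.* The experiments of [1] use shifted Zipf distributions. Take $f_u=g_{u+b}=\lfloor Au^{-z}\rfloor$ for $u\ge1$, with $z>1$ fixed, integers $s,b\ge1$, and $A\ge(2\max\{s,b\})^z$. Then $J=\Theta(A^2b^{-z})$ and $\mathcal E_s=\Theta(A^2\max\{s,b\}^{-z})$. The upper bound follows from (1) and $\mathcal E_s\le J$, and the lower bound from $\mathcal O=\{b+1\}$. So the best relative error is $\min\{1,(b/s)^z\}$, up to polylogarithmic factors. □

## 4 Join Size Estimation Using Skimmed Samples

In this section $Q$ is any tree join. We may assume $s\le n$, since $\mathcal E_n=0$. Let $L$ be a sufficiently large multiple of $\log n$.

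### 4.1 The Data Structure

Hash each value $a$ of each attribute $v$ to a uniform $\eta_v(a)\in[0,1]$. Hash each tuple $t$ of each relation $e$ to a uniform $\eta_e(t)\in[0,1]$. A *substream* of $e$ consists of the tuples with $\eta_e(t)\le p_e$ and $\eta_v(t_v)\le p_v$ for all $v\in e$. The $p$'s are powers of two in $[1/n,1]$, and their product is the *rate* of the substream.

With $S=s\cdot\mathrm{polylog}\,n$, we keep for each relation:

1. a hash sketch of the whole stream;
2. for each substream and each threshold $\mu\le2n$, separate sketches as in Lemma 1(b);
3. for each power of two $p\in[1/(8n),1/2]$, $L$ independent sums $Y=\sum\gamma_tf_e(t)$, each over a sample of rate $p$, with standard Gaussians $\gamma_t$ rounded to $O(\log n)$ bits.

This is a linear sketch, and an update changes $\mathrm{polylog}\,n$ counters. The counters can be stored modulo a suitable polynomial in $n$.

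Item 3 estimates $N_e(\mu)$ by a cosine estimator, as in [19]. Up to negligible rounding error,
$$\mathbf E\cos(Y/\mu)=\prod_t\big(1-p(1-\exp(-f_e(t)^2/2\mu^2))\big)=\exp(-\Theta(pN_e(\mu))).$$
Take the largest $p$ whose empirical mean is at least $1/2$. With high probability, $1/p=\Theta(\max\{1,N_e(\mu)\})$. We can therefore compute powers of two $\tilde q_e(\mu)$ with
$$\min\{1,s/N_e(\mu)\}\le\tilde q_e(\mu)\le\min\{1,O(s/N_e(\mu))\}.$$

Call a substream *usable* for $\mu$ if its rate is at most $2\tilde q_e(\mu)$. Its expected contribution to $N_e(\mu)$ is $O(s)$. There are polylogarithmically many substreams and thresholds. By Markov's inequality, with probability $0.99$ all usable substreams satisfy the hypothesis of Lemma 1.

### 4.2 Separating Dense and Sparse Frequencies

Let $\theta_e$ be the least $\mu$ with $\tilde q_e(\mu)=1$. Then $N_e(\theta_e)=O(s)$, so item 1 gives estimates $\mathrm{est}(t)$ with error at most $\theta_e/4$. Put
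$$\hat f_e(t)=\max\{0,\lceil\mathrm{est}(t)-\theta_e/4\rceil\},\qquad f'_e=f_e-\hat f_e.$$
Then $0\le f'_e\le\min\{f_e,\theta_e/2\}$. As in [1], we subtract $\hat f_e$ from the sketches of item 2, which become sketches of $f'_e$.

We must now sort the residual frequencies by size. Comparing a noisy estimate with a threshold would introduce a bias that depends on the substream. The next lemma is a simple Bernoulli factory [20] that removes this dependence.

**Lemma 2.** *There are functions $\psi_\mu:\mathbb N\to[0,1]$ with $\psi_\mu(x)=0$ for $x<\mu$ and $\sum_\mu8\mu\psi_\mu(x)=x$, with the following property. From $2L+1$ independent readings of mean $x$ and error at most $\mu/4$, we can produce a bit that equals one with probability $\psi_\mu(x)\pm n^{-c}$.*

*Proof.* For $\lambda\ge2$, let $\phi_\lambda(x)$ be $0$ if $x<\lambda$, be $1$ if $x\ge2\lambda$, and be $\Pr[\mathrm{Bin}(L,x/4\lambda)\ge3L/8]$ otherwise. Let $\phi_1(x)=\mathbf 1[x\ge1]$. Define
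$$\psi_\mu(x)=\phi_\mu(x)(1-\phi_{2\mu}(x))\,\frac{x}{8\mu}.$$
Since $\phi_\mu(1-\phi_{2\mu})=\phi_\mu-\phi_{2\mu}$, the required sum telescopes.

To simulate $\phi_\lambda$ for $\lambda\in\{\mu,2\mu\}$, toss $L$ coins whose biases are fresh readings divided by $4\lambda$ and clipped to $[0,1]$. Accept if at least $3L/8$ are heads. For $\lambda\le x<2\lambda$ no clipping occurs, and the simulation is exact. For smaller $x$ all biases are at most $5/16$, and for larger $x$ all are at least $7/16$, so Chernoff's bound applies. For $\lambda=1$, round a reading instead.

The last factor needs one more coin. It matters only when $\mu\le x<4\mu$, where again no clipping occurs. □

We represent each relation by *pieces*, which are sets of tuples with a scale and a rate.

- The *dense piece* for $\mu$ contains the tuples for which $\hat f_e$ has a one in the binary digit of value $\mu$. Its scale is $\mu$ and its rate is $1$.
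- The *sparse piece* for $\mu<\theta_e$ contains each tuple independently with probability $\psi_\mu(f'_e(t))$. Its scale is $8\mu$ and its rate is $\tilde q_e(\mu)<1$.

In expectation, the scaled pieces sum to $f_e$. A piece for $\mu$ contains only tuples with $f_e\ge\mu$.

Dense pieces are known completely. Membership in a sparse piece is generated by Lemmas 1(b) and 2 from the first usable substream containing the tuple, with the answer "no" outside $H$. Whenever all usable substreams satisfy the hypothesis of Lemma 1, these answers have the prescribed joint law up to a polynomially small error, whatever the hashes $\eta$ are.

So, at a cost of $0.02$ in probability, we may assume the following. *The sparse pieces are drawn independently of $\eta$, and we can read them on all usable substreams.*

### 4.3 Estimating the Subjoins

For each choice of one piece per relation, we estimate the join of the pieces and multiply by their scales. The sum of these estimates is $\hat J$.

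**Algorithm.** Root the tree at an attribute. The procedure maintains tuple weights $\omega_e$ and a rate $r_e$ for each relation. Initially these are the indicator and the rate of the chosen piece. Visit the attributes from the leaves upward, and perform two steps at each attribute $v$.

> **COLLAPSE** each non-unary child relation $e$ of $v$.
> 1. For a value $a$, let $T_a$ be the tuples of $e$ with $t_v=a$ and nonzero weight.
> 2. Let $i(a)$ be the least $i\ge0$ such that $2^{-i}=r_e$, or at most $L$ tuples of $T_a$ have $\eta_e\le2^{-i}$.
> 3. Let $\hat\omega(a)$ be $2^{i(a)}$ times the total weight of the tuples of $T_a$ with $\eta_e\le2^{-i(a)}$.
> 4. For each pair $(i,j)$, replace $e$ by the unary relation of values with $i(a)=i$ and $\hat\omega(a)\in[2^j,2^{j+1})$. Give it weights $\hat\omega$ and rate $2^ir_e$. Continue separately for each pair, and add the results.
>
> **SAMPLE** the attribute $v$.
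> 1. Let $p_v$ be the least rate of a child relation of $v$.
> 2. Put $\omega(a)=p_v^{-1}\mathbf 1[\eta_v(a)\le p_v]\prod_{e\text{ child of }v}\omega_e(a)$.
> 3. If $v$ is the root, return $\sum_a\omega(a)$. Otherwise delete the child relations, multiply the weight of each tuple $t$ of the parent $e$ by $\omega(t_v)$, and replace $r_e$ by $\min\{1,r_e/p_v\}$.

Nonzero weights lie between $1$ and $n^{O(1)}$, so there are polylogarithmically many branches. In each branch, the nonzero weights of a relation differ by at most a constant factor.

The procedure uses only information in the sketch. The invariant is that, for a unary relation of rate $r$, the weight of $a$ is known whenever $\eta_v(a)\le r$. This holds initially, and it is all that SAMPLE needs.

In branch $(i,j)$ of COLLAPSE, the weight of $a$ is determined by the tuples of $T_a$ with $\eta_e\le\min\{1,2^{1-i}\}$. These tuples also have $\eta_u\le p_u$ for every child attribute $u$ of $e$. If $\eta_v(a)\le2^ir_e$, they therefore lie in a substream of rate at most $2r_e\prod_up_u$. This is at most twice the initial rate of $e$, so the piece can be read there.

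**Analysis.** At any stage, let $w(t)=\prod_e\omega_e(t_e)$ be the weight of a result tuple of the current query. Define
$$\Phi(w)=\sum_M\frac1{\prod_{e\in M}r_e}\sum_y\Big(\sum_{t:\,t_M=y}w(t)\Big)^2,\qquad
\Psi(w)=\min_{w=w_1+w_2}\Big(\|w_1\|_1+\sqrt{\Phi(w_2)}\Big).$$
Here $M$ ranges over the matchings of current relations with rates below one, and $w_1,w_2\ge0$.

**Lemma 3.** *Suppose $0\le w\le1$ is supported on $\mathcal O(\boldsymbol\mu)$, and $r_e\ge\min\{1,q_e\}$ for all $e$. Then $W\Psi(w)=O(\log n)\,\mathcal E_s(D)$.*

*Proof.* Every $M$ in $\Phi$ is sparse, and $r_M:=\prod_{e\in M}r_e\ge q_M$. For each $M$, group the tuples of $\mathcal O(\boldsymbol\mu)$ by the number of tuples sharing their projection on $M$, rounded down to a power of two. This gives $O(\log n)$ groups.

A group $\mathcal O$ with $r_M|\mathcal O_M|\le1$ has $|\mathcal O|\le\mathcal E_s/W$. Assign its weight to $w_1$. Any other group contributes at most $4|\mathcal O|^2/(r_M|\mathcal O_M|)\le4\mathcal E_s^2/W^2$ to the term of $M$ in $\Phi(w_2)$. □

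The next two lemmas condition on everything before the step. The hash used in the step is independent of that past. We write $w=w_1+w_2$ for a decomposition attaining $\Psi$, and $\Psi'$ for the potential after the step.

**Lemma 4.** *SAMPLE changes the total weight by at most $2\Psi$ in expected absolute value. At a non-root attribute, $\mathbf E\Psi'\le\Psi$.*

*Proof.* This is clear if $p_v=1$. Otherwise let $e_0$ be a child of rate $p_v$. Multiply both $w_1$ and $w_2$ by $p_v^{-1}\mathbf 1[\eta_v(t_v)\le p_v]$. The first part keeps its expected norm, and its total changes by at most $2\|w_1\|_1$ in expectation. The variance of the total of the second part is at most the term of $\{e_0\}$ in $\Phi(w_2)$.

Expand the new $\Phi$ as a sum over pairs of result tuples. In expectation, a pair gains the factor $1/p_v$ exactly when it agrees on $v$. If a new matching $M$ contains the parent, this factor cancels the increase in the parent's rate. If it does not, then $M\cup\{e_0\}$ was a matching before the step, and the expected new term is at most the sum of the old terms of $M$ and $M\cup\{e_0\}$. No old term is used twice, so $\Phi$ does not increase in expectation. Jensen's inequality finishes the proof. □

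**Lemma 5.** *Collapsing a relation changes the total weight, summed over the new branches, by $O(\Psi)$ in expected absolute value. With high probability, every new branch has $\Psi'=O(\sqrt L)\Psi$.*

*Proof.* Let $d_a=|T_a|$, and let $Z_a$ be $\hat\omega(a)$ divided by the weight of $T_a$. The sums $2^i\sum_{t\in T_a}\omega_e(t)\mathbf 1[\eta_e(t)\le2^{-i}]$ form a martingale in $i$, and $i(a)\le\log(1/r_e)$ is a stopping time. Since the weights are comparable, $\mathbf EZ_a=1$ and $\mathrm{Var}\,Z_a=O(1/(r_ed_a))$. The $Z_a$ are independent, and all equal one if $r_e=1$.

Write $w_j(a)$ and $w_j(t_e)$ for marginal sums of $w_j$. The change in total weight is $\sum_a(Z_a-1)(w_1(a)+w_2(a))$. The first part has expected absolute value at most $2\|w_1\|_1$. If $r_e<1$, Cauchy–Schwarz bounds the variance of the second part by
$$O\Big(\sum_a\frac{w_2(a)^2}{r_ed_a}\Big)=O\Big(\frac1{r_e}\sum_{t_e}w_2(t_e)^2\Big)=O(\Phi(w_2)).$$

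By Chernoff's bound, the following hold with high probability for all $a$ and $i$. The number of tuples of $T_a$ with $\eta_e\le2^{-i}$ is within a factor two of its mean if that mean is at least $L/4$. It is at most $L$ if the mean is below $L/2$. Consequently $Z_a=O(1)$, and $d_a\le2L\,2^{i(a)}$ whenever $2^{i(a)}r_e<1$.

In a new branch, decompose the weight by summing each $w_j$ over $T_a$ and multiplying by $Z_a$. The norm of the first part grows by $O(1)$. So does the term of any matching that avoids the new relation. If a matching contains the new relation, replacing that relation by $e$ gives an old matching, because the other attributes of $e$ occur in no other current relation. By Cauchy–Schwarz, the new term exceeds the old one by a factor of at most $O(\max_ad_a/2^i)=O(L)$. □

**Theorem 1.** *For every fixed tree join and every $s\ge1$, there is a linear sketch with $s\cdot\mathrm{polylog}\,n$ bits and $\mathrm{polylog}\,n$ update time, given fully random hash functions, with the following property. For every database $D$, it yields in polynomial time an estimate satisfying*
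$$\Pr\big[\,|\hat J-J(D)|\le\mathcal E_s(D)\cdot\mathrm{polylog}\,n\,\big]\ge0.9.$$

*Proof.* If each sparse piece is replaced by its vector of probabilities, the scaled subjoins sum exactly to $J(D)$. Fix a choice of pieces, whose total scale is $O(W)$. Replace probabilities by random bits, one relation $e$ at a time.

The resulting change is $\sum_{t_e}(\mathrm{bit}(t_e)-\mathrm{probability}(t_e))\,w(t_e)$. Here $w$ is the product of the other relations' weights, restricted to tuples $t_e$ of positive probability. Since $r_e<1$, the term of $\{e\}$ occurs in $\Phi$. The expected absolute change is therefore at most $\Psi(w)$, which Lemma 3 bounds by $O(\log n)\mathcal E_s/W$.

Lemma 3 gives the same bound for the initial potential of the procedure. There are polylogarithmically many steps overall, and $O(1)$ steps along each branch. Apply Markov's inequality to the replacements above and to Lemmas 4 and 5, and take a union bound. With probability $0.95$, every potential and every change is at most $\mathrm{polylog}\,n\cdot\mathcal E_s/W$. Multiplying by the scales and summing proves the theorem. □

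## 5 A Lower Bound for Every Instance

Fix a hub join, a database $D$, and an $s$-bit algorithm. Suppose that the algorithm has error at most $\Delta$, with probability $2/3$, on every stream whose final database is dominated by $D$.

Let $C$ be a large constant. Assume $\mathcal E_{Cs\log n}(D)>0$, and let $\boldsymbol\mu,M,\mathcal O$ attain it. Thus, in this section, $q_e=Cs\log n/N_e(\mu_e)$. Implied constants do not depend on $C$.

### 5.1 Folding the Database

We first replace $\mathcal O$ by the join of a very regular database.

**Lemma 6.** *There are integers $\ell_v,\ell_e\ge0$ and relations $F_e\subseteq\prod_{v\in e}\{0,1\}^{\ell_v}$ of size $2^{\ell_e}$, with join $\mathcal O'$, such that:*

*(a) each $F_e$ is defined by requiring certain prefixes of its attributes to be equal;*

*(b) $|\mathcal O'|=\Omega(|\mathcal O|)$ and $|\mathcal O'|/|\mathcal O'_M|=\Omega(|\mathcal O|/|\mathcal O_M|)$;*

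*(c) if the tuples of $F_e$ have frequency $\mu_e$, both conditions of Definition 1 hold with factor $1$.*

*Proof.* Let $X$ be uniform on $\mathcal O$. Sort the numbers $0$, $H(X_v)$ and $H(X_e)$, and round each gap between consecutive numbers down to an integer. This gives integers $\ell_v,\ell_e$. Lower $\ell_e$ to $\sum_{v\in e}\ell_v$ if it is larger. Each integer is at most its entropy and within $O(1)$ of it, and
$$0\le\ell_e-\ell_v\le H(X_e\mid X_v)\qquad(v\in e). \tag{2}$$

A unary relation contains all strings. For non-unary $e$, take integers $c_v\in[0,\ell_v]$, and require, for each $z$, that all attributes with $c_v\ge z$ have the same $z$th bit. This defines a binary subspace of dimension $\sum_v\ell_v-\sum_vc_v+\max_vc_v$.

Let $U$ be the set of attributes of $M$. Split the non-hub attributes of $e$ into $U_e\subseteq U$ and the remainder $V_e$. Start with all $c_v=0$ and raise them to $\ell_v$ one unit at a time: first those of $U_e$, then that of $h$, then those of $V_e$. The dimension falls from $\sum_v\ell_v$ to $\max_v\ell_v$ in steps of at most one. Stop when it equals $\ell_e$. This gives (a).

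Every attribute is uniform in every $F_e$ that contains it. Root a tree query at a copy of a relation $e_0$. Its number of solutions in $(F_e)$ is $2^{\ell_{e_0}+\sum(\ell_e-\ell_v)}$, where the sum is over the other copies and $v$ joins each copy to its parent.

On $D$, draw the root tuple from the law of $X_{e_0}$. Draw each later tuple from the law of $X_e$ given its parent value. This produces solutions whose tuples have frequencies at least $\mu_e$, and its entropy is $H(X_{e_0})+\sum H(X_e\mid X_v)$. Together with (2) and $\ell_e\le H(X_e)$, this proves (c). For $Q$ itself, the entropy sum is at least $H(X)$, so $|\mathcal O'|=\Omega(|\mathcal O|)$.

Let $X'$ be uniform on $\mathcal O'$. Since $H(X\mid X_U)\ge\log(|\mathcal O|/|\mathcal O_M|)$, it remains to show that $H(X'\mid X'_U)\ge H(X\mid X_U)-O(1)$. For non-unary $e$, put
$$A_e=H(X_e\mid X_h,X_{U_e}),\qquad B_e=H(X_e\mid X_{U_e}),$$
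and define $A'_e,B'_e$ likewise from $X'$.

If the raising stopped before $V_e$, then $A'_e=\sum_{v\in V_e}\ell_v$. Otherwise the attributes of $U_e\cup\{h\}$ are all prefixes of the longest one, $u$, and $A'_e=\ell_e-\ell_u$. In both cases $A'_e\ge A_e-O(1)$.

Similarly, if the raising stopped before $h$, then $B'_e=\ell_h+\sum_{v\in V_e}\ell_v$. Otherwise $B'_e=\ell_e-\max_{u\in U_e}\ell_u$, with an empty maximum read as zero. So $B'_e\ge B_e-O(1)$.

By the chain rule,
$$H(X\mid X_U)\le\begin{cases}\sum_eA_e&\text{if }h\in U,\\ \min_e\big(B_e+\sum_{e'\ne e}A_{e'}\big)&\text{if }h\notin U.\end{cases}$$
For $X'$ this is an equality. Indeed, the $X'_e$ are independent given $X'_h$, and what each $X'_{U_e}$ reveals about $X'_h$ is exactly a prefix. This proves (b). □

For nonempty $I\subseteq M$, put $\kappa(I)=q_I|\mathcal O'_I|$. Replace $M$ by an inclusion-minimal subset that minimizes $\kappa$. Let $K$ be the least power of two that is at least $\max\{1,\kappa(M)\}$. By Lemma 6(b),
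$$W|\mathcal O'|/\sqrt K=\Omega(\mathcal E_{Cs\log n}(D)). \tag{3}$$

### 5.2 The Hard Streams

**Signal.** We will choose signs $\chi_e:F_e\to\{\pm1\}$. Make one copy of the folded domain for each $\sigma\in\{\pm1\}^k$ with $\prod_e\sigma_e=1$. Give every value in every copy an independent uniform *name* in $\{1,\dots,n^3\}$. Copy $\sigma$ contains $t\in F_e$, with frequency $\mu_e$, exactly when $\chi_e(t)=\sigma_e$.

**Noise.** For $e\in M$, we have $\mu_e^2N_e(\mu_e)\le\sum_\nu4\nu^2|\{f_e\ge\nu\}|$, summed over powers of two $\nu\le\mu_e$. So some $\nu_e$, with $n_e=|\{f_e\ge\nu_e\}|$, satisfies
$$(\mu_e/\nu_e)^2\,s/n_e=O(q_e/C). \tag{4}$$
Choose $j_e$ uniformly from $\{0,\dots,\lceil n_e/2\rceil-1\}$. Draw a list of $j_e$ independent uniform *candidate* tuples. Add each to $e$, with frequency $\nu_e$, independently with probability $1/2$.

Call the resulting frequencies $g_e$. With probability $1-O(1/n)$, all names and candidate values are distinct. In that case the noise joins with no other relation, and the join size is
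$$\frac W2\Big(|\mathcal O'|+\sum_{t\in\mathcal O'}\prod_e\chi_e(t_e)\Big). \tag{5}$$

The database is then dominated by $D$. Each of the $2^{k-1}$ copies satisfies Lemma 6(c). A noise tuple contributes to a tree query only when all relations of the query are copies of $e$ and all take that tuple. Each of the $n_e$ tuples of $D$ with $f_e\ge\nu_e$ contributes at least as much. So both conditions hold with factor $2^{k-1}+1\le2^k$.

**The Stream.** For each $e\in M$ in turn, insert $\nu_ex_e(t)$ copies of every possible tuple $t$, where the $x_e(t)$ are independent and uniform in $\{0,\dots,n^2-1\}$. After all these insertions, delete $\nu_ey_e(t)$ copies, where
$$y_e=x_e-g_e/\nu_e\pmod{n^2}.$$
Finally insert the relations outside $M$. The stream has polynomial length. Except with probability $O(1/n)$, no coordinate wraps around, and the stream is valid and ends in $(g_e)$.

Take the median of a constant number of runs of the algorithm, and then fix its random bits. Once the law of the signs is specified, this gives a deterministic $O(s)$-bit algorithm that estimates (5) within $\Delta$, except with probability $1/400$. Invalid streams and collisions count as failures.

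Let $\Pi$ list its states at the ends of the $|M|$ initial insertion phases. The masks $(x_e)$ that produce a given $\Pi$ form a product set. Except with probability $10^{-3}$, this set has density $2^{-O(s)}$. We then call $\Pi$ *typical*. Given a typical $\Pi$, the $x_e$ are independent, and each has entropy within $O(s)$ of the maximum.

### 5.3 Hiding One Block

For $e\in M$, we will partition $F_e$ into *blocks*, and give each block $B$ an independent uniform sign $b_B$. For $t\in B$, put
$$\chi_e(t)=b_B\,\tau(t),\qquad \tau(t)=\prod_{v\in e}\tau_v(t_v),$$
where the $\tau_v$ are independent uniform sign functions. Distinct tuples have uncorrelated signs $\tau(t)$.

The *view* of $e$ consists of $y_e$, the candidate list, and the names and functions $\tau_v$ of the attributes of $e$. Because $M$ is a matching, the views and block signs of different relations are independent given $\Pi$.

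Call a sign $b$ *$\rho$-hidden given $V$* if $\mathbf E[(\mathbf E[b\mid V])^2]\le\rho$. It remains so given any function of $V$. Until the proof of Theorem 2, all such statements are conditional on a fixed typical $\Pi$.

**Lemma 7.** *The sign $b_B$ is $O(|B|q_e/C)$-hidden given the view of $e$ and the other block signs of $e$.*

*Proof.* Work modulo $n^2$, in units of $\nu_e$. Given the first $j$ candidates, let $P_j$ be the law of $x_e$ minus their noise. Then $P_{j+1}$ is the average of $P_j$ and its translate along a uniformly random coordinate.

We use the standard inequality [21]
$$H\Big(\frac{P+P'}2\Big)-\frac{H(P)+H(P')}2\ge\frac12\big\|\sqrt P-\sqrt{P'}\big\|_2^2.$$
The entropy of $P_j$ rises by at most $O(s)$ in total. Put $P=P_{j_e}$ and $\delta(z)=\|\sqrt P-\sqrt{P(\cdot+z)}\|_2$. Averaging over $j_e$, the candidates, and an independent uniform tuple $t$ gives
$$\mathbf E\,\delta(\mathbf 1_t)^2=O(s/n_e). \tag{6}$$

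By Parseval's identity, $\delta(z)^2=\mathbf E_\alpha|1-\exp(\mathrm i\langle\alpha,z\rangle)|^2$. Here $\alpha$ is a random frequency with coordinates in $(-\pi,\pi]$, drawn according to the squared Fourier coefficients of $\sqrt P$. Hence
$$\delta(z)^2\le\mathbf E_\alpha\langle\alpha,z\rangle^2,\qquad \mathbf E_\alpha\alpha_t^2\le\frac{\pi^2}4\,\delta(\mathbf 1_t)^2. \tag{7}$$

Fix the other block signs and all of the view except $y_e$. The laws $P_+$ and $P_-$ of $y_e$ for $b_B=\pm1$ are translates of $P$. They differ by the shift
$$z=\frac{\mu_e}{\nu_e}\sum_{t\in B}\tau(t)\sum_\sigma\sigma_e\mathbf 1_{\mathrm{name}(t,\sigma)}.$$
Each $\mathrm{name}(t,\sigma)$ is a uniform tuple independent of $P$. The $\tau(t)$ are uncorrelated, and independent of the names and of $P$. So (4), (6) and (7) give $\mathbf E\,\delta(z)^2=O(|B|q_e/C)$.

Finally, the mean squared conditional expectation of $b_B$ is
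$$\sum_y\frac{(P_+(y)-P_-(y))^2}{2(P_+(y)+P_-(y))}\le\delta(z)^2.\qquad\square$$

### 5.4 Hiding the Join Size

We combine hidden signs using two rules.

*Product rule.* If the pairs $(b_i,V_i)$ are independent and $b_i$ is $\rho_i$-hidden given $V_i$, then $\prod b_i$ is $\prod\rho_i$-hidden given all the $V_i$. This holds because the conditional expectations multiply.

*Copy rule.* Suppose each of $b_1,\dots,b_d$ is $\rho$-hidden given $V$ and the other signs. Then $b_1$ is $2d\rho$-hidden given $V$ and all products $b_1b_i$. To see this, recall that a sign of mean $m$ has entropy between $1-m^2$ and $1-m^2/2$. The chain rule gives $H(b_1,\dots,b_d\mid V)\ge d-d\rho$. The products reveal at most $d-1$ bits, leaving entropy at least $1-d\rho$ for $b_1$.

**Lemma 8.** *The blocks, and the signs of the relations outside $M$, can be chosen so that (5) equals*
$$\frac{W|\mathcal O'|}2\Big(1+\frac1K\sum_{i=1}^K\beta_ip_i\Big),$$
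*where:*

*(a) the $\beta_i$ are independent uniform signs determined by the block signs;*

*(b) the signs $p_i$ come from fresh randomness and satisfy $\mathbf Ep_ip_j=0$ for $i\ne j$;*

*(c) the signs outside $M$ depend only on the $\tau_v$, that fresh randomness, and certain functions of the block signs, called hints;*

*(d) each $\beta_i$ is $O(1/C)$-hidden given all views and hints.*

*Proof.* Every attribute $v$ of $M$ belongs to some relation outside $M$. Choose one and call it the *partner* of $v$. Start with all signs outside $M$ equal to one. By changing the partner's signs, we can multiply $\prod_e\chi_e(t_e)$ by any sign function of $t_v$. We first use this to cancel all the $\tau_v$.

*Case 1: $M=\{e\}$.* Since $q_e<1$, we have $K\le2^{\ell_e}$. Truncate the attributes of $e$ to prefixes so that $F_e$ has exactly $K$ distinct truncations. This is possible because keeping one more bit multiplies their number by one or two.

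Let the blocks be the classes of tuples with equal truncations, and let the $\beta_i$ be their signs. The blocks have size $2^{\ell_e}/K$, so Lemma 7 gives (d). Let each partner contribute a fresh uniform sign function of its truncated attribute. The products of these functions are the $p_i$. Each block accounts for $|\mathcal O'|/K$ results, which gives the formula.

*Case 2: $|M|\ge2$.* Let $v_e=h$ if $h\in e$. Otherwise $e$ is unary, and we let $v_e$ be its attribute. The blocks of $e$ are the classes of tuples with equal $v_e$.

For nonempty $I\subseteq M$, let $z(I)$ be the length of the longest prefix on which the attributes $v_e$, $e\in I$, agree throughout $\mathcal O'$. In particular $z(\{e\})=\ell_{v_e}$. If $|I|\ge2$, split $I$ into *parts*: two relations are in the same part if their attributes also agree on bit $z(I)+1$ throughout $\mathcal O'$. An attribute with no such bit forms its own part. There are at least two parts. Applying this recursively to $M$ gives a hierarchy of sets.

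By Lemma 6(a), different bit positions are independent in $\mathcal O'$, and an equality at one position also holds at all earlier positions. So the projections on the parts are independent given their common prefix. If $M$ contains a non-unary relation, its other attributes depend on the rest of $M$ only through $h$, and do not affect this. Therefore
$$\frac{\kappa(I)}{2^{z(I)}}=\prod_{I'\text{ part of }I}\frac{\kappa(I')}{2^{z(I)}}. \tag{8}$$

For $I=M$, minimality implies that each factor on the right exceeds the left side. There are at least two factors, so the left side is below one. Hence $\log K\le z(M)$.

For a string $y$ of length $z(I)$, define a sign $b_I(y)$ as follows. For singletons it is the block sign. Otherwise
$$b_I(y)=\prod_{I'\text{ part of }I}b_{I'}(y0\cdots0).$$
For $y$ of length $\log K$, put $\beta_y=b_M(y0\cdots0)$. These are products of disjoint nonempty sets of block signs, which proves (a).

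The *hints* of a part $I'$ of $I$ are the products $b_{I'}(y')\,b_{I'}(y0\cdots0)$, where $y'$ has length $z(I')$ and $y$ is its prefix of length $z(I)$. The hints of $M$ are defined in the same way, with prefix length $\log K$.

For $t\in\mathcal O'$, let $y$ be the common prefix of length $\log K$. By telescoping, the product of the block signs of $t$ is $\beta_y$ times one hint for each set in the hierarchy. Each of these hints is selected by a single attribute of $t$, so a partner can cancel it. One partner also contributes a fresh uniform sign $p_y$. This proves the formula, (b) and (c).

For (d), we show by induction that $b_I(y)$ is $O(\kappa(I)2^{-z(I)}/C)$-hidden given:

- the views of the relations in $I$;
- their block signs at strings that do not extend $y$;
- the hints of the proper descendants of $I$ at strings that extend $y$.

For singletons this is Lemma 7. Otherwise consider a part $I'$ and the $2^{z(I')-z(I)}$ extensions $y'$ of $y$. The signs and descendant hints under one extension depend only on the block signs under it. So the induction hypothesis supplies the premise of the copy rule. It follows that $b_{I'}(y0\cdots0)$ is $O(\kappa(I')2^{-z(I)}/C)$-hidden once the hints of $I'$ are also revealed. The product rule and (8) complete the induction.

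One more application of the copy rule shows that $\beta_y$ is $O(\kappa(M)/(KC))$-hidden. Hints at strings not extending $y$ are functions of block signs that are already revealed. Since $\kappa(M)\le K$, this proves (d). □

**Theorem 2.** *For every fixed hub join there is a constant $C$ such that the following holds for all large $n$ and every database $D$. Suppose an $s$-bit algorithm has error at most $\Delta$, with probability $2/3$, on every stream of at most $n^C$ insertions and deletions whose final database is dominated by $D$. Then*
$$\Delta=\Omega(\mathcal E_{Cs\log n}(D)).$$
*For key joins, it suffices that the algorithm have this guarantee when the final database is a renamed sub-database of $D$. In both cases values range over $\{1,\dots,n^3\}$.*

*Proof.* Let $Y=\sum_i\beta_ip_i$. Let $\varsigma\in\{\pm1\}$ indicate whether the algorithm's answer exceeds $W|\mathcal O'|/2$. Let $V$ consist of $\Pi$, the views, the hints, and the remaining names. Then $\varsigma$ is a function of $V$ and the fresh randomness of Lemma 8.

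For large $C$, we have $\mathbf E[(\mathbf E[\beta_i\mid V])^2]\le O(1/C)+10^{-3}\le1/100$. Therefore
$$\mathbf E[\varsigma Y]\le\mathbf E\Big|\sum_ip_i\,\mathbf E[\beta_i\mid V]\Big|\le\sqrt K/10.$$

Suppose $\Delta\le W|\mathcal O'|/(16\sqrt K)$. A successful answer then determines $Y$ to within $\sqrt K/8$, so that $\varsigma Y\ge|Y|-\sqrt K/4$. Now $Y$ is a sum of $K$ independent uniform signs. From $\mathbf EY^2=K$ and $\mathbf EY^4\le3K^2$ we get $\mathbf E|Y|\ge\sqrt{K/3}$. Applying Cauchy–Schwarz to the failure event,
$$\mathbf E[\varsigma Y]\ge\sqrt{K/3}-\sqrt K/4-2\sqrt{K/400}>\sqrt K/5.$$
This is a contradiction, and (3) gives the first statement.

For a key join, $M=\{e\}$, all lengths equal $\ell_h=\lfloor\log|\mathcal O|\rfloor$, and $n_e\ge|\mathcal O|$. We shrink the folded database by a constant factor before defining $K$, which preserves (3).

If $\ell_h\ge k$, lower all lengths by $k$. The copies then use at most $|\mathcal O|/2$ values, which we identify with distinct values of $\mathcal O$. At least $n_e/2$ other values with $f_e\ge\nu_e$ remain for the noise.

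If $\ell_h<k$, set all lengths to zero, so that $K=1$. Set $\tau_h$ and $p_1$ to one, and keep only the copy $\sigma=(1,\dots,1)$. Equation (5) still holds, and the conditions on correlations are vacuous. The signal uses one value, and the noise uses at most $n_e-1$ others.

In both cases the hard databases are renamed sub-databases of $D$. □

**Corollary 1.** *Fix a hub join and $s$. The sketch of Theorem 1, run with parameter $Cs\log n$, uses $s\cdot\mathrm{polylog}\,n$ bits. On every $D$, with probability $0.9$, its error is at most $\mathrm{polylog}\,n$ times the best error that any $s$-bit algorithm can guarantee on update streams ending in databases dominated by $D$. For key joins, the same holds with renamed sub-databases in place of dominated databases.* □

### 5.5 Beyond Hub Joins

The restriction to hub joins cannot be removed from Theorem 2. In other trees, an algorithm can estimate the join without seeing any result tuple, by learning a middle relation in cut norm [22].

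**Theorem 3.** *Let $Q$ be a tree join that is not a hub join. For every large square $n$, there is a database $D$ with $\mathcal E_{n^{2/3}}(D)\ge n$, and an algorithm with $n^{0.6}\,\mathrm{polylog}\,n$ bits that has error $O(n^{0.95})$, with probability $0.9$, on every database dominated by $D$.*

*Proof.* The non-unary relations span a connected subtree. Since there is no hub, at least two attributes are each shared by two non-unary relations. Following the path between them, we find a chain
$$R-u'-G-u-T-v-G'-v'-R'$$
of five relations and four attributes. Call these the *main* attributes.

Let $d=\sqrt n$. In $D$, all frequencies are one and all other attributes are constant. The relations $G$ and $G'$ are identity matchings on $\{1,\dots,d\}$, and $T$ contains all $d^2$ pairs. The relations $R$ and $R'$ contain the values $1,\dots,d^2$. Any other relation has at most one main attribute. It contains the values $1,\dots,d$ of that attribute, or a single tuple if it has none.

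Take unit thresholds, $M=\{R,T,R'\}$, and $s=d^{4/3}$. Then $|\mathcal O|=|\mathcal O_M|=d^2$ and $q_M=d^{-2}$. So $\mathcal E_s(D)\ge d^2=n$.

In a dominated database, frequencies are at most one. The relations $R,T,R'$ have $O(d^2)$ tuples, and the others have $O(d)$. In $G$ and $G'$, each value of a main attribute occurs at most once, since all moments of their degree sequences are at most $2^kd$. The algorithm samples $R,T,R'$ independently at rate $p=d^{-0.8}$ and keeps the other relations whole. Lemma 1(a) with $\mu=1$ recovers all of this in $d^{1.2}\,\mathrm{polylog}\,n$ bits.

Since $Q$ is a tree, each non-main attribute belongs to a relation with no main attribute. That relation has $O(1)$ tuples. So only $O(1)$ known assignments to the non-main attributes matter.

For each assignment, the count has the form $x^{\mathsf T}Ay$. Here $A$ is a zero-one slice of $T$ with $O(d)$ rows and columns, indexed by the values stored in $G$ and $G'$. Each coordinate of $x$ is either a known zero or the indicator of its own tuple of $R$. The same holds for $y$ and $R'$. Let $\tilde x,\tilde A,\tilde y$ be the samples scaled by $1/p$.

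By Bernstein's inequality and a union bound over $2^{O(d)}$ pairs, with high probability
$$|a^{\mathsf T}(A-\tilde A)b|=O\big(\sqrt{d^3/p}+d/p\big)=O(d^{1.9})$$
for all zero-one vectors $a,b$. By exhaustive search, choose any zero-one matrix $A'$ that satisfies this bound in place of $A$. Return $\tilde x^{\mathsf T}A'\tilde y$. Given $A'$, its bias is $O(d^{1.9})$ and its variance is $O(d^3/p+d^2/p^2)=O(d^{3.8})$. Summing over the assignments and applying Chebyshev's inequality proves the theorem. □

## 6 Conclusions

For key joins, star joins, and hub joins in general, $\mathcal E_s(D)$ describes the best error achievable on each instance over streams with deletions, up to polylogarithmic factors in space and error. One linear sketch attains it without prior knowledge of the data. The same sketch achieves this error for every tree join, and hub joins are exactly the tree joins for which the bound is always tight.

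We have not determined the optimal error for the remaining tree joins. Theorem 3 suggests that it involves the low-rank structure of relations as well as their frequencies. Our lower bound does not cover insertion-only streams, and the logarithmic factors, whose exponents grow with the query, have not been optimized.
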